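# Reduction-based approximation of prize-collecting Steiner trees with few branching vertices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Practical solvers for the prize-collecting Steiner tree problem (PCSTP) depend on reduction techniques, but these techniques do not bound the size of the instance that remains. This article proves such bounds for reductions that may lose a factor $1+\varepsilon$. The parameter is a given bound $b$ on the number of vertices of degree at least three in an optimal solution, not counting fixed terminals. The numbers of leaves and of vertices with positive prize are unrestricted.

Every such instance can be reduced in polynomial time to one with $O(b\,\varepsilon^{-1}\log\varepsilon^{-1})$ vertices of positive prize. For fixed $\varepsilon$, it can be reduced further to total size $O(b^{O(1/\varepsilon)})$. The first reduction also gives a deterministic $(1+\varepsilon)$-approximation in time $2^{O(b\,\varepsilon^{-1}\log\varepsilon^{-1})}$ times a polynomial, with the error charged to the edge costs alone. Even for the classical Steiner tree problem, this improves the bound $2^{O(b^2/\varepsilon^4)}$ of Dvořák et al.

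## 1 Introduction

An instance $I=(V,E,c,p)$ of the prize-collecting Steiner tree problem (PCSTP) consists of an undirected graph, edge costs $c:E\to\mathbb Q_{>0}$ and prizes $p:V\to\mathbb Q_{\ge0}$. The task is to find a tree $S$ that minimizes

$$C(S):=\sum_{e\in E(S)}c(e)+\sum_{v\notin V(S)}p(v).$$

A vertex with a sufficiently large prize acts as a *fixed terminal*, which every good solution contains. The rooted PCSTP and the Steiner tree problem in graphs (SPG) are therefore special cases. The PCSTP can be approximated within $1.7994$ [1], and it is NP-hard to approximate even the SPG within $96/95$ [6].

Rehfeldt and Koch [14] build an exact solver around reductions. They delete edges by means of a distance that discounts the prizes along a walk, derive bounds from regions around the terminals, and fix terminals in order to move towards an SPG. Their distance and their best regions are NP-hard to compute, and the success of the reductions is established by experiment. This leaves the question of how far a PCSTP can *provably* be reduced in polynomial time.

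For exact reductions the answer is discouraging. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, the SPG cannot be reduced to a size polynomial in the number of terminals [9]. Lokshtanov et al. [13] showed that this becomes possible if a factor $1+\varepsilon$ may be lost. Dvořák et al. [11] replaced the number of terminals by the number $b$ of non-terminals in an optimal solution. In the metric closure, these may be assumed to have degree at least three. Exact solution is W[2]-hard for this parameter, but they obtained a $(1+\varepsilon)$-approximation in time $2^{O(b^2/\varepsilon^4)}|I|^{O(1)}$ and an approximate kernel of size $(b/\varepsilon)^{2^{O(1/\varepsilon)}}$.

Their method contracts terminals, which are known to lie in the solution. In a PCSTP no vertex need be known to do so, and a single path may collect arbitrarily many small prizes. The usual transformation to a directed Steiner problem offers no shortcut either, since that problem is W[1]-hard to approximate for this parameter [11]. The parameterized PCSTP algorithms of [15, 17] instead use the number $s^+$ of *proper* potential terminals, that is, vertices whose prize exceeds the cost of some incident edge. This number can be large even when an optimal solution is a path.

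This article treats the PCSTP in terms of branching alone. Let $b(S)$ be the number of vertices of degree at least three in a tree $S$ that are not fixed terminals, and let $\mathrm{OPT}_b:=\min\{C(S)\mid b(S)\le b\}$. For given $b\ge1$ and $0<\varepsilon\le1/2$, the following results are proved.

1. Every instance can be reduced in polynomial time to a PCSTP with $O(b\,\varepsilon^{-1}\log\varepsilon^{-1})$ vertices of positive prize. Any $\beta$-approximate solution of the reduced instance yields a tree of cost at most $\beta(1+\varepsilon)\mathrm{OPT}_b$ (Theorem 1 and Corollary 1).
2. In time $2^{O(b\,\varepsilon^{-1}\log\varepsilon^{-1})}|I|^{O(1)}$ one can find a tree $T$ with $C(T)\le C(S)+\varepsilon\,c(E(S))$ for every tree $S$ with $b(S)\le b$ (Theorem 2).
3. For fixed $\varepsilon$, the guarantee in the first result can be achieved in polynomial time with a reduced PCSTP of encoding length $O(b^{O(1/\varepsilon)})$ (Theorem 3).

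The trees returned may have more than $b$ branching vertices. If some optimal solution has at most $b$, then the last two results are an efficient parameterized approximation scheme and a polynomial-size approximate kernelization scheme.

The main reduction starts from the moat growing of Goemans and Williamson [12]. Chaudhuri et al. [5] used moats to construct trees that compete with paths, and Dezfuli et al. [8] construct trees that compete with collections of rooted walks. Additional moats around selected vertices were used for Steiner trees and forests by Ahmadi et al. [2]. The central observation here is that the prize secured by a set of such vertices is a *coverage function*, while the cost of connecting them is bounded through a distance that can be computed pair by pair. A greedy algorithm then replaces the coverage function by ordinary prizes on few vertices.

### 1.1 Preliminaries and notation

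The graph is assumed to be connected with $n\ge2$ vertices, and $1\le b\le n$. The optimal value is denoted by $\mathrm{OPT}$, and the encoding length by $|I|$. Functions are extended to sets by summation. For a tree $S$ we write $c(S):=c(E(S))$ and $p(S):=p(V(S))$. Its *net worth* is

$$\mathrm{nw}(S):=p(S)-c(S)=p(V)-C(S).$$

Primed symbols refer to a primed instance. A vertex set *meets* $S$ if it contains a vertex of $S$.

Vertices of positive prize are *potential terminals*. A vertex is a *fixed terminal* if its prize exceeds $2c(E)$. Connecting a missing fixed terminal always lowers $C$, so all trees returned below may be assumed to contain every fixed terminal.

Let $Y\subseteq V(S)$ contain all vertices of degree at least three of a tree $S$. A *$Y$-segment* is a path in $S$ that joins two vertices of $Y$ and has no inner vertex in $Y$. Since inner vertices have degree two, the $Y$-segments are pairwise edge-disjoint. Together they connect $Y$.

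We assume $\varepsilon=1/m$ for an integer $m\ge2$ and put

$$\varphi(x):=6+4\ln(1+x),\qquad \lambda:=32m\lceil\log_2m\rceil .$$

The function $\varphi(x)/x$ is decreasing and $\varphi(\lambda)\le\varepsilon\lambda$. Hence

$$\varphi(x)\le\varepsilon x\qquad\text{for all }x\ge\lambda. \tag{1}$$

## 2 Reducing the number of potential terminals

Throughout this section, fix a rational number $\Delta$ with $0<\Delta\le c(E)$. The aim is to remove all structure below the scale $\Delta$, with a loss that is charged to the branching vertices of a solution.

### 2.1 Growing regions

Let $H\subseteq V$ be a set of *hubs*. The *$H$-process* runs during the time interval $[0,\Delta]$. At time $\tau$, each vertex $v$ has a radius $a^H_\tau(v)$, initially zero. An edge $\{u,v\}$ is *tight* if $a^H_\tau(u)+a^H_\tau(v)\ge c(\{u,v\})$. The *clusters* are the vertex sets of the components formed by the tight edges. The *consumption* of a cluster $Z$ at time $\tau$ is

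$$2\int_0^\tau\bigl|\{X\subseteq Z\mid X\text{ is an active cluster at time }\sigma\}\bigr|\,d\sigma .$$

The cluster $Z$ is *active* if it contains a hub or its consumption is less than $p(Z)$. Radii in active clusters grow at unit speed, and all other radii stay constant.

There are $O(n)$ events, namely merges and deactivations, and the process can be simulated exactly in polynomial time. The clusters of all times form a laminar family that contains the singletons. A cluster without hubs never consumes more than its prize. An inactive cluster stays inactive until it is merged. The clusters at time $\Delta$ are called *final*.

For $e=\{u,v\}$, define the *reduced cost*

$$c^H(e):=\max\{0,\;c(e)-a^H_\Delta(u)-a^H_\Delta(v)\}.$$

The *load* $\ell^H(e)$ is the integral over $[0,\Delta]$ of the number of active clusters that contain exactly one end of $e$. While $u$ and $v$ lie in different clusters, $e$ is not tight and its accumulated load equals the sum of the two radii. Afterwards the load does not change. Therefore

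$$c^H(e)+\ell^H(e)\le c(e). \tag{2}$$

Equality holds if $e$ joins two different final clusters. It also holds if $e$ is tight at the first moment at which its ends lie in one cluster.

For a tree $S$, let $k^H_\tau(S)$ be the number of active clusters that meet $S$ at time $\tau$. Let $\deg^H_\tau(S)$ be the sum, over the active clusters $X$, of the number of edges of $S$ with exactly one end in $X$. Then

$$\ell^H(E(S))=\int_0^\Delta\deg^H_\tau(S)\,d\tau. \tag{3}$$

The $\emptyset$-process is the *base process*. Its clusters are *base clusters*, and its radii are written $a_\tau$. The *region* $R_\tau(H)$ is the union of the clusters of the $H$-process that contain a hub at time $\tau$. We abbreviate $R(H):=R_\Delta(H)$ and omit braces around a single hub. Part (a) of the next lemma resembles the invariant in [1, Lemma 6]. Part (b) shows that hubs can be analyzed one at a time.

**Lemma 1.** *For $H\ne\emptyset$ and $\tau\in[0,\Delta]$ the following statements hold.*

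*(a) We have $a^H_\tau\ge a_\tau$, with equality outside $R_\tau(H)$. Each cluster of the $H$-process is a union of base clusters. Outside $R_\tau(H)$, the two processes have the same clusters, and the same ones are active.*

*(b) We have $R_\tau(H)=\bigcup_{h\in H}R_\tau(h)$ and $a^H_\tau=\max_{h\in H}a^h_\tau$. For each $u\in R_\tau(H)$, the maximum at $u$ is attained by a hub $h$ with $u\in R_\tau(h)$.*

*Proof.* Clusters and their activity are constant from one event up to, but not including, the next. By induction over the events of the processes involved, it suffices to derive each statement at time $\tau$ from its validity on $[0,\tau)$.

(a) Before $\tau$, each radius has grown as in the base process until its vertex entered the region, and at unit speed afterwards. This gives the claim on the radii. Consequently, every edge that is tight in the base process is tight in the $H$-process, and the converse holds for edges with both ends outside $R_\tau(H)$. The claims on the clusters follow. A cluster outside the region has the same history in both processes, and hence the same consumption.

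(b) Consider a vertex that entered the region of $H$ before $\tau$. By induction, it did so at the first time at which it entered the region of a single hub. The description of the growth in (a) now gives $a^H_\tau=\max_h a^h_\tau$.

Put $Y:=\bigcup_hR_\tau(h)$. An edge that is tight for one hub is tight for $H$, so $H\subseteq Y\subseteq R_\tau(H)$. For $u\in Y$, the maximum is attained by a hub $h$ with $u\in R_\tau(h)$, since all other hubs give $u$ its base radius. Suppose that an edge $\{u,v\}$ with $v\notin Y$ is tight for $H$. The radius of $v$ equals its base radius for $H$ and for $h$. Thus the edge is tight for $h$, which gives the contradiction $v\in R_\tau(h)$. No tight edge leaves $Y$, so $Y=R_\tau(H)$. ∎

In particular, adding hubs does not increase any reduced cost.

### 2.2 Collecting prizes

A base cluster is *spent* if it is inactive at some time. It is *live* if it is final and active at time $\Delta$. For a live cluster $Z$, let $q(Z)>0$ be its prize minus its consumption at time $\Delta$. A vertex is *persistent* if it lies in no spent cluster.

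To record where and when prize is consumed, define the set of *tokens*

$$\Omega:=\{(X,\tau)\mid X\text{ is an active base cluster at time }\tau\in[0,\Delta]\}.$$

Tokens with $\tau<\Delta$ are *early*. We equip $\Omega$ with a measure $\mu$, called *mass*. For each $X$, it is twice the Lebesgue measure on the early tokens $(X,\tau)$. Each token $(Z,\Delta)$ has mass $q(Z)$. For a set $W\subseteq V$ and a tree $S$, put

$$\Omega[W]:=\{(X,\tau)\in\Omega\mid X\subseteq W\},\qquad 
\Omega(S):=\{(X,\tau)\in\Omega\mid \tau<\Delta,\ X\text{ meets }S\}.$$

Let $\mathcal Z(S)$ be the set of final base clusters that contain a persistent vertex of $S$. All of them are live.

**Lemma 2.**

*(a) For every $W\subseteq V$ we have $\mu(\Omega[W])\le p(W)$. Equality holds if $W$ is a spent cluster or a union of final base clusters.*

*(b) Every fixed terminal is persistent, and every live cluster contains a persistent vertex.*

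*(c) Every tree $S$ satisfies*

$$\mu(\Omega(S))\le2c(S)+2\Delta,\qquad|\mathcal Z(S)|\le1+\frac{c(S)}{\Delta},\qquad p(S)\le\mu(\Omega(S))+q(\mathcal Z(S)).$$

*Proof.* (a) The mass of the early tokens inside a base cluster is its total consumption. This proves the inequality for base clusters, with equality for spent and for final ones. For general $W$, sum over the maximal base clusters contained in $W$.

(b) Let $v$ lie in a spent cluster $Z$. All tokens in $\Omega[Z]$ are early, and those whose cluster contains $v$ have mass at most $2\Delta$. By (a), $p(Z)\le2\Delta+p(Z\setminus\{v\})$. Thus $p(v)\le2\Delta\le2c(E)$, and $v$ is not a fixed terminal. A live cluster $Z$ without persistent vertices would be a disjoint union of spent clusters. These consume all of $p(Z)$, contrary to $q(Z)>0$.

(c) If at least two clusters meet $S$, then each of them is left by an edge of $S$. Hence $k^\emptyset_\tau(S)\le1+\deg^\emptyset_\tau(S)$. Integration with (2) and (3) gives the first inequality. Each cluster of $\mathcal Z(S)$ contains, at every time, an active base cluster that meets $S$. Thus $2\Delta|\mathcal Z(S)|\le\mu(\Omega(S))$, which gives the second inequality.

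For the third inequality, use laminarity to cover $V(S)$ by pairwise disjoint clusters, each of which is spent or belongs to $\mathcal Z(S)$. For each such cluster $Z$, part (a) yields

$$p(Z\cap V(S))\le\mu\bigl(\Omega[Z]\setminus\Omega[Z\setminus V(S)]\bigr).$$

The tokens on the right belong to $\Omega(S)$, except for $(Z,\Delta)$ when $Z\in\mathcal Z(S)$. Summation completes the proof. ∎

A set $H$ of hubs *collects* the tokens in

$$A(H):=\{(X,\tau)\in\Omega\mid X\subseteq R_\tau(H)\}.$$

By Lemma 1, $A(H)=\bigcup_{h\in H}A(h)$, so $\mu(A(H))$ is a coverage function of $H$. Moreover, the active clusters without hubs in the $H$-process correspond exactly to the tokens outside $A(H)$. At most $|H|$ clusters contain a hub. Every tree $S$ therefore satisfies

$$\mu(\Omega(S)\setminus A(H))\;\le\;2\int_0^\Delta k^H_\tau(S)\,d\tau\;\le\;\mu(\Omega(S)\setminus A(H))+2\Delta|H|. \tag{4}$$

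This gives an upper bound on the net worth of a tree whose branching vertices are hubs.

**Lemma 3.** *Let $H\neq\emptyset$, and let $S$ be a tree in which every vertex of degree at least three is a fixed terminal or belongs to $H$. Then*

$$\mathrm{nw}(S)\le\mu(\Omega(S)\cap A(H))+q(\mathcal Z(S))-c^H(S)+2\Delta .$$

*Proof.* Fix $\tau$, and let $Y$ be the set of vertices of $S$ in active clusters of the $H$-process. By Lemmas 1(a) and 2(b), $Y$ contains all vertices of degree at least three. The $Y$-segments connect $Y$, so at least $k^H_\tau(S)-1$ of them have their ends in different clusters. Each such segment contributes two to $\deg^H_\tau(S)$, and the segments are edge-disjoint. Hence $\deg^H_\tau(S)\ge2k^H_\tau(S)-2$. From (2), (3) and (4) we obtain

$$c(S)\ge c^H(S)+\mu(\Omega(S)\setminus A(H))-2\Delta .$$

Subtract this from the bound on $p(S)$ in Lemma 2(c). ∎

### 2.3 Connecting hubs

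For $v,w\in V$, let the *gap* $g(v,w)$ be the length of a shortest $v$-$w$ path with respect to $c^{\{v,w\}}$. On the complete graph with vertex set $V$, define

$$c'(\{v,w\}):=2\Delta+g(v,w).$$

Like the distance in [14], this cost discounts prizes along the connection. It is computed by one run of the process and one shortest path computation. The next two results show that it is neither too large nor too small.

**Lemma 4.** *Let $S$ be a tree and $H\ne\emptyset$. Suppose that $R(h)$ meets $S$ for every $h\in H$, and that $R(H)$ contains all vertices of degree at least three of $S$. Then there is a tree $S'$ with vertex set $H$ such that*

$$c'(S')\le c^H(S)+2\Delta(|H|-1).$$

*Proof.* Let $Y:=V(S)\cap R(H)$. For each $u\in Y$, Lemma 1(b) provides a hub $h(u)$ with $u\in R(h(u))$ and $a^{h(u)}_\Delta(u)=a^H_\Delta(u)$.

Consider a $Y$-segment $P$ with ends $u$ and $v$. All its vertices have the same final radii for $\{h(u),h(v)\}$ as for $H$, because its inner vertices lie outside $R(H)$. In the process with these hubs, $h(u)$ is joined to $u$ by tight edges, and so is $h(v)$ to $v$. Hence $g(h(u),h(v))\le c^H(P)$.

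Join $h(u)$ and $h(v)$ for every segment. In addition, join each $h\in H$ to $h(u)$ for some $u\in V(S)\cap R(h)$. These last pairs have gap zero. The resulting graph on $H$ is connected and has total gap at most $c^H(S)$. Any of its spanning trees is as required. ∎

**Proposition 1.** *Given a tree $S'$ of the complete graph with vertex set $H$, one can find in polynomial time a tree $T$ of $(V,E)$ such that*

$$\mathrm{nw}(T)\ge\mu(A(H))-c'(S').$$

*Proof.* Run the $H$-process. Whenever clusters merge, connect them by an acyclic set of tight edges. This gives a forest in which every cluster, of any time, induces a subtree.

For each edge $\{v,w\}$ of $S'$, take a path that attains $g(v,w)$. Add the edges of these paths to the forest one by one, skipping those that would close a cycle. Let $T_0$ be the component that contains $H$. Its vertex set is a union of final clusters and contains $R(H)$. Every edge of $T_0$ satisfies (2) with equality. Since $c^H\le c^{\{v,w\}}$ for $v,w\in H$,

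$$c^H(T_0)\le c'(S')-2\Delta(|H|-1). \tag{5}$$

Now prune as in [12]. As long as some cluster that was inactive at some time is left by exactly one edge of the current tree, delete its vertices from the tree. The result is a tree $T$ that contains $H$. By laminarity, $V(T_0)\setminus V(T)$ is a disjoint union of such clusters $X_1,\dots,X_r$. By Lemma 1(a), they are spent base clusters.

To bound the cost, fix $\tau$ and contract in $T$ the clusters of time $\tau$. This yields a tree in which every inactive cluster has degree at least two. Thus $\deg^H_\tau(T)\le2k^H_\tau(T)-2$. Together with (3), (4) and (5), this gives

$$c(T)\le c'(S')+\mu(\Omega(T)\setminus A(H)). \tag{6}$$

To bound the prize, note that by Lemma 2(a), $p(T)$ is the mass of

$$\Omega[V(T_0)]\setminus\bigcup_{i}\Omega[X_i].$$

This set contains $\Omega(T)$. It also contains $A(H)$, as we now show. Let $X_i$ be an inactive cluster of the $H$-process at time $\tau_i$. Every token in $\Omega[X_i]$ has a time before $\tau_i$, when $X_i$ is disjoint from the region of $H$. Hence no such token is collected. It follows that

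$$p(T)\ge\mu(A(H))+\mu(\Omega(T)\setminus A(H)).$$

Subtracting (6) proves the proposition. ∎

### 2.4 Moving the prizes

It remains to replace the coverage function by vertex prizes. This is done by assigning each token to at most one vertex that collects it.

**Transformation 1 (concentration of prizes).**

**Input:** PCSTP $I$ and a number $\Delta$ with $0<\Delta\le c(E)$.

**Output:** PCSTP $I'$.

1. While some vertex collects unassigned early tokens of mass at least $4\Delta$, choose a vertex for which this mass is largest and assign these tokens to it.
2. For each live cluster $Z$:
   - (a) if $Z\subseteq R(h)$ for a vertex $h$ chosen in Step 1, assign $(Z,\Delta)$ to one such vertex;
   - (b) otherwise choose a persistent vertex $z\in Z$ and assign to it all tokens $(X,\tau)$ with $z\in X$.
3. Let $p'(v)$ be the mass assigned to $v$.
4. **Return** the complete graph on $V$ with costs $c'$ and prizes $p'$.

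The tokens in Step 2(b) are still unassigned. Indeed, if a vertex $h$ from Step 1 collected one of them, then $z\in R(h)$ and hence $Z\subseteq R(h)$.

The transformation runs in polynomial time. Each set $A(v)$ is described by one time interval per base cluster, and Step 1 chooses each vertex at most once. Let $w(v)$ be the mass of the early tokens assigned to $v$. By construction,

$$w(v)\ge2\Delta\qquad\text{whenever }p'(v)>0. \tag{7}$$

**Theorem 1.** *The instance $I'$ has the following properties.*

*(a) It has at most $1+\mathrm{OPT}/\Delta$ potential terminals, and $p'(V)\le p(V)$.*

*(b) Each tree $S'$ of $I'$ can be converted in polynomial time into a tree $T$ of $I$ with $\mathrm{nw}(T)\ge\mathrm{nw}'(S')$.*

*(c) For each $b\ge1$ and each tree $S$ of $I$ with $b(S)\le b$, there is a tree $S'$ of $I'$ with at most $b+3+2c(S)/\Delta$ vertices such that*

$$\mathrm{nw}'(S')\ge\mathrm{nw}(S)-\Delta b\;\varphi\!\left(\frac{c(S)}{\Delta b}\right).$$

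*Proof.* (a) Let $S^*$ be optimal. Every early token lies in $\Omega(S^*)$ or in $\Omega[V\setminus V(S^*)]$. By Lemma 2, the early tokens have mass at most $2\,\mathrm{OPT}+2\Delta$, and (7) gives the bound. Furthermore, $p'(V)\le\mu(\Omega)=p(V)$.

(b) The sets of tokens assigned to different vertices are disjoint, and each vertex collects the tokens assigned to it. Hence $p'(H)\le\mu(A(H))$ for every $H$, and Proposition 1 applies.

(c) We choose three sets of hubs. Let $H_0$ consist of the vertices counted by $b(S)$, or of one arbitrary vertex of $S$ if there are none. Then $1\le|H_0|\le b$. Let $H_1$ consist of the vertices to which the tokens $(Z,\Delta)$ with $Z\in\mathcal Z(S)$ are assigned. Put

$$A:=\Omega(S)\cap A(H_0),\qquad x:=\frac{c(S)}{\Delta b}.$$

Lemma 2(c) gives $\mu(A)\le2c(S)+2\Delta\le4\Delta b(1+x)$.

Consider the vertices that receive a positive mass of $A$ in Step 1. If there are at least $\lceil\mu(A)/(2\Delta)\rceil$ of them, let $H_2$ consist of exactly that many. Otherwise let $H_2$ consist of all of them. We claim that

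$$\sum_{h\in H_2}\bigl(w(h)-2\Delta\bigr)\ge\mu(A)-4\Delta b\bigl(1+\ln(1+x)\bigr). \tag{8}$$

In the first case, (8) holds because every summand is at least $2\Delta$. In the second case we follow the analysis of greedy set covering [7]. Let $h_1,\dots,h_r$ be the vertices chosen in Step 1. Let $y_i$ be the unassigned mass of $A$ before $h_i$ is chosen, and $y_{r+1}$ the unassigned mass after Step 1. The at most $b$ vertices of $H_0$ together collect $A$, so

$$w(h_i)\ge\max\{4\Delta,\;y_i/b\},\qquad y_{r+1}<4\Delta b .$$

Put $\psi(y):=\min\{1,4\Delta b/y\}$. For $h_i\in H_2$ we have $y_i-y_{i+1}\le w(h_i)$ and $2\Delta/w(h_i)\le\psi(y_i)$. Since $\psi$ is nonincreasing,

$$w(h_i)-2\Delta\ge(y_i-y_{i+1})\Bigl(1-\frac{2\Delta}{w(h_i)}\Bigr)\ge\int_{y_{i+1}}^{y_i}(1-\psi(y))\,dy .$$

For $h_i\notin H_2$ we have $y_i=y_{i+1}$, and $\psi=1$ on $(0,y_{r+1}]$. The left side of (8) is therefore at least $\mu(A)-\int_0^{\mu(A)}\psi(y)\,dy$. The bound on $\mu(A)$ now gives (8).

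Let $H:=H_0\cup H_1\cup H_2$. By Lemma 2(c),

$$|H|\le b+\Bigl(1+\frac{c(S)}\Delta\Bigr)+\Bigl(2+\frac{c(S)}\Delta\Bigr).$$

The region of each hub meets $S$. This is clear for $H_0$, and each other hub collects a token whose cluster meets $S$. Every vertex of degree at least three in $S$ belongs to $H_0$ or is a fixed terminal. In the latter case it lies in a cluster of $\mathcal Z(S)$, and hence in $R(H)$. Lemma 4 thus provides a tree $S'$ on $H$. Using $c^H\le c^{H_0}$ and (7), we obtain

$$\begin{aligned}
\mathrm{nw}'(S')&\ge\sum_{h\in H}\bigl(p'(h)-2\Delta\bigr)+2\Delta-c^{H_0}(S)\\
&\ge q(\mathcal Z(S))+\sum_{h\in H_2}\bigl(w(h)-2\Delta\bigr)-2\Delta b+2\Delta-c^{H_0}(S)\\
&\ge\mathrm{nw}(S)-2\Delta b-4\Delta b\bigl(1+\ln(1+x)\bigr).
\end{aligned}$$

The last step uses (8) and Lemma 3 for $H_0$. The total loss is $\Delta b\,\varphi(x)$. ∎

To express the theorem in terms of $C$, put $\kappa:=p(V)-p'(V)\ge0$. Part (b) then reads $C(T)\le\kappa+C'(S')$. Let $U$ be the cost of a $2$-approximate solution of $I$, computed in polynomial time by [12]. If $U=0$, that solution is optimal, so we assume $U>0$.

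**Corollary 1.** *For $\Delta:=U/(2\lambda b)$, the instance $I'$ has at most $2\lambda b+1$ potential terminals, and*

$$\kappa+\mathrm{OPT}'\le(1+\varepsilon)\mathrm{OPT}_b. \tag{9}$$

*For every $\beta\ge1$, a $\beta$-approximate solution of $I'$ yields in polynomial time a tree of cost at most $\beta(1+\varepsilon)\mathrm{OPT}_b$.*

*Proof.* We have $\mathrm{OPT}\le U\le2\,\mathrm{OPT}\le2c(E)$. Thus $\Delta$ is admissible, and Theorem 1(a) bounds the number of potential terminals. Apply Theorem 1(c) to a tree $S$ that attains $\mathrm{OPT}_b$. Since $c(S)\le\mathrm{OPT}_b$ and $\mathrm{OPT}_b/(\Delta b)\ge\lambda$, inequality (1) bounds the loss by $\varepsilon\,\mathrm{OPT}_b$. This proves (9). The last claim follows from $\kappa+\beta\,\mathrm{OPT}'\le\beta(\kappa+\mathrm{OPT}')$. ∎

## 3 Reducing the number of vertices

Let $I'$ be the instance of Corollary 1, and let $s\le2\lambda b+1$ be its number of potential terminals. It may still have many vertices without prize. Let $d$ be its shortest path metric. For $X\subseteq V$, let $\mathrm{st}(X)$ be the minimum edge cost of a tree of $I'$ that contains $X$. Put $K:=2^m$.

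We use the theorem of Borchers and Du [4] in the following form. Every set $X$ with $|X|\ge2$ has subsets $X_1,\dots,X_r$, each of size between $2$ and $K$, that form a connected hypergraph on $X$ and satisfy

$$\sum_i\mathrm{st}(X_i)\le(1+\varepsilon)\,\mathrm{st}(X). \tag{10}$$

As in [13], one could keep an optimal tree for every set of at most $K$ potential terminals. This would leave about $s^K$ vertices. To obtain an exponent linear in $m$, we keep only sets that are covered by few small neighborhoods. Define

$$J:=\lceil\log_2(4\lambda b)\rceil,\qquad f:=40KJ^2m^3,\qquad L_j:=2^j\Delta,\qquad\rho_j:=\frac{\varepsilon L_j}{4K}\quad(1\le j\le J).$$

A potential terminal is *poor at scale $j$* if the closed ball of radius $\rho_j$ around it contains prize less than $\varepsilon\rho_j/J$. It is *rich* if it is poor at no scale.

**Transformation 2 (selection of vertices).**

**Input:** The PCSTP $I'$ of Corollary 1.

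**Output:** PCSTP $I_W$.

1. Let $W$ consist of the potential terminals and one arbitrary vertex.
2. For each $j\in\{1,\dots,J\}$:
   - (a) choose a maximal set $N_j$ of rich vertices with pairwise distances greater than $4\rho_j$;
   - (b) for $z\in N_j$, let the *neighborhood* $Q_j(z)$ consist of the $\min\{f,|N_j|\}$ vertices of $N_j$ nearest to $z$, including $z$;
   - (c) for each nonempty $X\subseteq N_j$ with $|X|\le K$ that is covered by at most $3m$ neighborhoods, compute a tree attaining $\mathrm{st}(X)$ and add its vertices of degree at least three to $W$.
3. **Return** the complete graph on $W$ with costs $d$ and prizes $p'$.

Step 2(c) treats at most $Js^{3m}(3mf+1)^K$ sets in total. Each of them is handled in time $3^K|I'|^{O(1)}$ by [10] and contributes fewer than $K$ vertices. For fixed $\varepsilon$, the numbers $J$ and $f$ are polylogarithmic in $b$. The transformation then runs in polynomial time, and

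$$|W|=O(b^{3m+1}), \tag{11}$$

where the constant depends on $\varepsilon$.

**Proposition 2.** *If $\mathrm{OPT}'\le2U$, then the optimal value of $I_W$ is at most $\mathrm{OPT}'+44\varepsilon U$.*

The proof is given in Appendix A.

## 4 Reduction-based approximate solving

The two transformations are now combined into algorithms for the original instance.

### 4.1 Searching for small trees

Theorem 1(c) replaces a tree with few branching vertices by a tree with few vertices altogether. Such a tree can be found by color coding. Because the loss in Theorem 1(c) does not depend on the prizes, neither does the error of the resulting algorithm.

**Theorem 2.** *Given a PCSTP $I$, an integer $b\ge1$ and $0<\varepsilon\le1/2$, one can compute deterministically in time $2^{O(b\,\varepsilon^{-1}\log\varepsilon^{-1})}|I|^{O(1)}$ a tree $T$ such that*

$$C(T)\le(1+\varepsilon)\,c(S)+p(V\setminus V(S))$$

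*for every tree $S$ with $b(S)\le b$.*

*Proof.* Put $k:=\min\{n,5\lambda b\}$, and let $c_{\min}$ be the least edge cost. For each integer $i\ge0$ with $L:=2^ic_{\min}\le c(E)$, apply Transformation 1 with $\Delta:=L/(\lambda b)$. Find a tree of maximum net worth in $I'$ among those with at most $k$ vertices, and convert it by Theorem 1(b). Return the best of the converted trees and the single-vertex trees.

For the guarantee, we may assume that $S$ has an edge. Some value of $L$ satisfies $L\le c(S)<2L$. For this value, the tree of Theorem 1(c) has at most $b+3+4\lambda b\le5\lambda b$ vertices. Moreover, $c(S)/(\Delta b)\ge\lambda$, so by (1) its net worth is at least $\mathrm{nw}(S)-\varepsilon c(S)$. Thus $C(T)\le C(S)+\varepsilon c(S)$.

For the running time, note that the number of values of $L$ is polynomial in $|I|$. By [3], one can construct in time $2^{O(k)}n^{O(1)}$ a family of colorings $\chi:V\to\{1,\dots,k\}$ such that every set of at most $k$ vertices is colored injectively by one of them. Fix $\chi$. Let $F(v,\Gamma)$ be the largest net worth of a tree that contains $v$ and has exactly one vertex of each color in $\Gamma$ and no other vertices. Set $F(v,\Gamma):=-\infty$ if there is no such tree. Then $F(v,\{\chi(v)\})=p'(v)$. For $|\Gamma|\ge2$, removing an edge at $v$ shows that

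$$F(v,\Gamma)=\max_{u\ne v,\ \emptyset\ne\Gamma_1\subsetneq\Gamma}\bigl\{F(v,\Gamma_1)+F(u,\Gamma\setminus\Gamma_1)-c'(\{u,v\})\bigr\}.$$

All values are computed with $O(3^kn^2)$ arithmetic operations. ∎

In particular, the PCSTP has a polynomial-time approximation scheme on instances that have an optimal solution $S$ with $b(S)=O(\log n)$.

### 4.2 Obtaining a kernel

After both transformations, only the encoding length of the numbers remains to be bounded. This is done by rounding, as in [13]. The result is a PCSTP even when the input is an SPG.

**Theorem 3.** *There is an absolute constant $\gamma$ with the following property. For every fixed $0<\varepsilon\le1/2$, a PCSTP $I$ and an integer $b\ge1$ can be transformed in polynomial time into a PCSTP $I''$ of encoding length $O(b^{\gamma/\varepsilon})$. For every $\beta\ge1$, a $\beta$-approximate solution of $I''$ can be converted in polynomial time into a tree $T$ of $I$ with*

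$$C(T)\le\beta(1+\varepsilon)\,\mathrm{OPT}_b .$$

*Proof.* Apply Corollary 1 and Transformation 2. Put $\eta:=\varepsilon U/|W|$, and define $I''$ on the complete graph with vertex set $W$ by

$$c''(\{u,v\}):=\Bigl\lceil\frac{\min\{d(u,v),U\}}\eta\Bigr\rceil,\qquad p''(v):=\Bigl\lceil\frac{\min\{p'(v),U\}}\eta\Bigr\rceil .$$

These are integers of value at most $m|W|$. By (11), the encoding length is $O(b^{6m+3})$.

Let $S''$ be a solution of $I''$. Replace its edges by shortest paths of $I'$, take a spanning tree $S'$ of the resulting subgraph, and convert $S'$ by Theorem 1(b). Let $T$ be the better of the result and the $2$-approximate solution of cost $U$. If $\eta\,C''(S'')<U$, then no cost or prize paid by $S''$ has been truncated, so $C'(S')\le\eta\,C''(S'')$. Otherwise $C(T)\le U\le\eta\,C''(S'')$. In both cases,

$$C(T)\le\min\{U,\ \kappa+\eta\,C''(S'')\}. \tag{12}$$

If $\mathrm{OPT}_b>U$, this already proves the guarantee. Otherwise (9) gives $\mathrm{OPT}'\le2U$, and Proposition 2 applies. The objective value of a tree in $I_W$ has $|W|-1$ terms, so rounding adds at most $\varepsilon U$. Hence

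$$\kappa+\eta\,\mathrm{OPT}''\le\kappa+\mathrm{OPT}'+45\varepsilon U\le(1+91\varepsilon)\,\mathrm{OPT}_b .$$

If $S''$ is $\beta$-approximate, then (12) and $\kappa\ge0$ give $C(T)\le\beta(1+91\varepsilon)\mathrm{OPT}_b$. Running the construction with $\varepsilon/91$ in place of $\varepsilon$ proves the theorem. ∎

A leaf that is not a proper potential terminal can be removed from a tree without increasing $C$. Some optimal solution is therefore a single vertex or has at most $s^+$ leaves. Thus $b=\max\{1,s^+\}$ always satisfies $\mathrm{OPT}_b=\mathrm{OPT}$, and Theorem 3 also gives an approximate kernel for the parameter of [15] without any assumption on the optimal solution.

## A Proof of Proposition 2

Let $S^*$ be optimal for $I'$, so that $C'(S^*)\le2U$. The definitions give $2U\le L_J<4U$ and $\rho_j\le U$. By traversing a tree twice and shortcutting, one obtains the following fact.

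$(*)$ A tree that contains $k\ge2$ vertices with pairwise distances at least $r$ has edge cost at least $kr/2$.

**Poor vertices carry little prize.** Among the vertices of $S^*$ that are poor at scale $j$, choose a maximal set with pairwise distances greater than $\rho_j$. By $(*)$, it has at most $1+4U/\rho_j\le5U/\rho_j$ elements. Their balls of radius $\rho_j$ cover all these poor vertices and contain prize at most $5\varepsilon U/J$ in total.

Let $X$ be the set of rich vertices of $S^*$. Summing over $j$ gives

$$p'(V\setminus X)\le p'(V\setminus V(S^*))+5\varepsilon U. \tag{13}$$

If $|X|\le1$, a single-vertex tree proves the proposition. Otherwise it remains to connect $X$ cheaply in $I_W$.

**The sets $N_j$ are small.** The balls of radius $\rho_j$ around the vertices of $N_j$ have pairwise distances greater than $2\rho_j$. By $(*)$, at most $1+2U/\rho_j$ of them meet $S^*$. Each other ball contributes at least $\varepsilon\rho_j/J$ to $C'(S^*)$. Hence

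$$|N_j|\le1+\frac{2U}{\rho_j}+\frac{2UJm}{\rho_j}\le\frac{5UJm}{\rho_j}=\frac{20KJm^2U}{L_j}. \tag{14}$$

**Moving the components.** Take subsets $X_1,\dots,X_r$ of $X$ as in (10). Every edge of $I'$ costs at least $2\Delta$, so $2\Delta\le\mathrm{st}(X_i)\le2U$. Thus $X_i$ has a *scale* $j\in\{1,\dots,J\}$ with $L_j/2<\mathrm{st}(X_i)\le L_j$.

Join each vertex of $X_i$ to a nearest vertex of $N_j$, and let $Y_i\subseteq N_j$ be the set of vertices reached. These edges belong to $I_W$. Their total cost is at most $4K\rho_j=\varepsilon L_j\le2\varepsilon\,\mathrm{st}(X_i)$. Consequently,

$$\mathrm{st}(Y_i)\le(1+2\varepsilon)\,\mathrm{st}(X_i)\le2L_j .$$

**Splitting the components.** The *rank* of a subset of $N_j$ is the least number of neighborhoods $Q_j(z)$ that cover it. Rank is monotone and subadditive. Every nonempty subset $P$ of $Y_i$ of rank at most $3m$ is treated in Step 2(c). It can therefore be connected in $I_W$ at cost at most $\mathrm{st}(P)$.

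If $Y_i$ has rank at most $3m$, connect it in this way. Otherwise, partition it into *parts* as follows. Take a tree attaining $\mathrm{st}(Y_i)$. By duplicating vertices along edges of cost zero, make it a rooted tree in which every vertex has at most two children and the vertices of $Y_i$ are leaves. While the remaining vertices of $Y_i$ have rank greater than $3m$, cut off a lowest subtree whose vertices from $Y_i$ have rank at least $m$. These vertices form a part of rank at most $2(m-1)$, so the remainder has rank greater than $m$. The last remainder is also a part.

All parts have rank between $m$ and $3m$, and they lie in edge-disjoint subtrees. Hence $\sum_P\mathrm{st}(P)\le\mathrm{st}(Y_i)$. Connect each part in $I_W$.

**Reconnecting the parts.** Fix a scale $j$ at which some set was split. Then $|N_j|>f$, so each neighborhood has exactly $f$ elements. For $z\in N_j$, let $r(z)$ be the largest distance from $z$ to a vertex of $Q_j(z)$.

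We select *anchors* by a clustering rule familiar from facility location [16]. Scan $N_j$ in order of nondecreasing $r(z)$, and select $z$ if $Q_j(z)$ is disjoint from the neighborhoods of all earlier anchors. There are at most $|N_j|/f$ anchors, and every $z\in N_j$ has an anchor within distance $2r(z)$.

Each part $P$ of scale $j$ has rank at least $m$. It therefore contains vertices $z_1,\dots,z_m$ such that $z_l\notin Q_j(z_k)$ for $k<l$. Their pairwise distances are at least $\min_kr(z_k)$. By $(*)$, this minimum is at most $2\varepsilon\,\mathrm{st}(P)$. So $P$ can be joined to an anchor at cost at most $4\varepsilon\,\mathrm{st}(P)$, and we add this connection.

The parts of scale $j$ now lie in at most $|N_j|/f$ components of the graph constructed so far. As long as two parts of the same $Y_i$ lie in different components, join them by an edge. Such an edge costs at most $\mathrm{st}(Y_i)\le2L_j$, and fewer than $|N_j|/f$ of them are added. By (14) and the choice of $f$, their total cost is at most $\varepsilon U/J$.

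**The total cost.** After all scales have been treated, each $X_i$ lies in one component, and hence so does $X$. The edges used cost at most

$$\bigl(2\varepsilon+(1+2\varepsilon)(1+4\varepsilon)\bigr)\sum_i\mathrm{st}(X_i)+\varepsilon U
\le(1+12\varepsilon)(1+\varepsilon)\,c'(S^*)+\varepsilon U
\le c'(S^*)+39\varepsilon U .$$

Here we used (10), $\varepsilon\le1/2$ and $c'(S^*)\le2U$. By (13), a spanning tree of the component that contains $X$ has objective value at most $\mathrm{OPT}'+44\varepsilon U$ in $I_W$. ∎
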